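\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Rad}{\widehat{\mathcal{R}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\tr}{tr}

\title{Depth-free generalization bounds for graph convolutional networks with signed filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

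\begin{abstract}
We bound the Rademacher complexity of ReLU graph convolutional networks (GCNs) with Frobenius-bounded weights, at every depth and width and on every graph. Depth enters only through the product of the weight norms and the powers of the filter. The bounds cover every function of the graph Laplacian, including filters with entries of both signs. One is in terms of row sums and the other in terms of the largest absolute eigenvalue. For each nonnegative filter, each set of labeled nodes and each depth, a lower bound matches up to a universal constant. For one hidden layer and any positive-homogeneous activation we give a finer bound, which is tight for ReLU networks on every invertible filter. These results sharpen the main theorem of Lv (2021) and remove its restriction to regular graphs and, for the ReLU, to one hidden layer.
\end{abstract}

\section{Introduction}

A graph convolutional network \citep{Kipf} alternates a fixed graph filter with learned linear maps and a nonlinearity. In node-focused tasks the prediction at a labeled node depends on the features of many other nodes. The capacity of the model therefore depends on the graph as well as on the weights.

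\citet{Lv} studied this dependence for one hidden layer. Suppose that every node has $q$ neighbors, the activation is $L$-Lipschitz and positive-homogeneous, the features have norm at most $B$, and the Frobenius bounds on the two layers have product $M$. For a filter $G$ with largest absolute eigenvalue $\lambda$ and a set $\Omega$ of $m$ labeled nodes, his Theorem 1 bounds the empirical Rademacher complexity by
\begin{equation}\label{lv}
8L^2MB\,\lambda\sqrt{\frac qm}\;\sum_{l=1}^q\max_{i\in\Omega}|G_{i\,n_l(i)}|,
\end{equation}
where $n_l(i)$ is the $l$-th neighbor of $i$. He left deeper networks and heterogeneous graphs open.

Several later bounds allow more layers. \citet{Esser} treat $K$-layer networks under row-sum constraints on the weights. Their bound contains the factor $2^K\|G\|_\infty^K\sqrt{\log n}$, where $n$ is the number of nodes and $\|G\|_\infty$ is the largest absolute row sum. \citet{Wen} treat adversarial node classification. \citet{Mart} give spectral bounds for learned filters and weights of bounded operator norm. Their bound for nonlinear networks loses a factor $\sqrt n$ against their bound for linear networks. For graph-focused tasks, PAC-Bayesian bounds have been expressed through the spectral norm of the diffusion \citep{Ju} and through the propagated constant signal \citep{Yi}.

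Depth is an obstacle even without a graph. For Frobenius-bounded feedforward networks, \citet{NTS} obtained an extra factor $2^K$. \citet{GRS} reduced it to $\sqrt K$, and removed it at the price of a rate of about $m^{-1/4}$. \citet{Sellke} removed it when the operator norms are sufficiently smaller than the Frobenius norms. The recent bound of \citet{Shamir} scales with the product of the operator norms, again at rate about $m^{-1/4}$.

{\bf Contributions.} We prove bounds for ReLU GCNs at rate $m^{-1/2}$ with no extra factor of depth, width or degree. They apply to all spectral filters. The main difficulty comes from signed filters, which can create new sign changes at every layer. For a nonnegative filter we determine the worst-case complexity up to a universal constant:
$$
\sup_{\|\mathbf x_i\|\le B}\Rad(\cF_K)\;\asymp\;\frac{MB}{m}\Big(\sum_{i\in\Omega}(G^K\one)_i^2\Big)^{1/2}.
$$
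For one hidden layer we obtain a sharper bound for all the activations allowed by \citet{Lv}. It implies \eqref{lv} with a smaller constant.

Section 2 describes the model and Section 3 states the results. Section 4 contains the proofs. Section 5 evaluates the bounds for common filters, and Section 6 lists what remains open.

\section{Problem Formulation}

Consider an undirected graph on $[n]=\{1,\dots,n\}$ with adjacency matrix $\bA$, degree matrix $\bD$ and Laplacian $\bL=\bD-\bA$. The feature vectors $\mathbf x_i\in\R^d$ are the rows of $X$. A filter is a matrix $G\in\R^{n\times n}$. The main examples are the spectral filters $G=g(\bL)$. These are symmetric, and all their row sums equal $g(0)$ because $\bL\one=0$.

For a vector or matrix $Z$, the symbols $Z_+=\max(Z,0)$, $Z_-=\max(-Z,0)$ and $|Z|$ are entrywise, as are inequalities and maxima. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The letter $C$ denotes universal constants, whose values may change.

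A GCN with $K$ layers computes
$$
H_0=X,\qquad H_k=\sigma(GH_{k-1}W_k),\quad k=1,\dots,K,
$$
where $W_K$ has one column. Its prediction at node $i$ is the $i$-th entry $f_i$ of $f=H_K$. Let $\cF_K$ be the set of these vectors $f$, over all finite widths and all weights with $\|W_k\|_F\le R_k$. Put $M=R_1\cdots R_K$. The class of \citet{Lv} corresponds to $K=2$.

Let $\Omega=(i_1,\dots,i_m)$ be the list of labeled nodes, with repetitions allowed, and write $\|u\|_\Omega^2=\sum_{j}u_{i_j}^2$. With independent uniform signs $\epsilon_j$, the empirical Rademacher complexity is
$$
\Rad(\cF_K)=\frac1m\,\E\sup_{f\in\cF_K}\Big|\sum_{j=1}^m\epsilon_jf_{i_j}\Big|.
$$
The features enter our bounds through the vector $\zeta\in\R^n$ of row norms of $GX$.

\section{Main Results}

Besides the Frobenius constraints, we use two assumptions.
\begin{enumerate}[(1)]
\item The activation is the ReLU $\sigma(z)=z_+$, except in Theorem \ref{shallow}.
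\item Whenever $B$ appears, $\|\mathbf x_i\|\le B$ for all $i$. Then $\zeta\le B|G|\one$.
\end{enumerate}
Nothing is assumed about the degrees.

\begin{thm}\label{deep}
There is a universal constant $C$ for which the following hold at every depth $K$.
\begin{enumerate}[(a)]
\item Let $G$ be any real matrix. Define $u_1=\zeta$ and $u_{k+1}=\max\{|G|u_k,\,2G_-u_k\}$. Then
$$
\Rad(\cF_K)\le\frac{CM}{m}\,\|u_K\|_\Omega .
$$
In particular,
\begin{align}
\Rad(\cF_K)&\le \frac{CMB}{m}\,\|G^K\one\|_\Omega &&\text{if }G\ge0,\label{nonneg}\\
\Rad(\cF_K)&\le \frac{CMB}{\sqrt m}\,\|G\|_\infty^K &&\text{if }G\one\ge0\text{ or }G\one\le0.\label{rowsum}
\end{align}
\item Let $G$ be any symmetric matrix, with largest absolute eigenvalue $\lambda$, and let the labeled nodes be distinct. Then
$$
\Rad(\cF_K)\le\frac{CM}{m}\,\lambda^{K-1}\|GX\|_F\le CMB\,\lambda^K\frac{\sqrt n}{m}.
$$
\end{enumerate}
\end{thm}

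Both \eqref{rowsum} and part (b) apply to every filter $g(\bL)$. The first is independent of the size of the graph. The second takes account of cancellation between the entries of $G$, and it has rate $m^{-1/2}$ when a fixed fraction of the nodes is labeled.

With one hidden layer a single quantity improves on both. Define
$$
\Gamma(\zeta)=\max_{s\in\{\pm1\}^n}\|G\diag(\zeta)s\|_\Omega .
$$

\begin{thm}\label{shallow}
Let $\sigma$ be $L$-Lipschitz and positive-homogeneous. For every real matrix $G$,
$$
\Rad(\cF_2)\le\frac{2\pi L^2M}{m}\,\Gamma(\zeta).
$$
\end{thm}

We have $\Gamma(\zeta)\le\|\,|G|\zeta\|_\Omega\le\sqrt m\,(\max_j\zeta_j)\max_{i\in\Omega}\sum_j|G_{ij}|$. If $G$ is symmetric with at most $q$ nonzero entries per row, then $\zeta_j\le B\sqrt q\,\lambda$. Hence Theorem \ref{shallow} implies \eqref{lv} with $2\pi$ in place of $8$. For distinct labeled nodes we also have $\Gamma(\zeta)\le\|G\|\,\|GX\|_F$, in which the degree does not appear.

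The next theorem gives lower bounds for each individual filter. Part (a) uses the constant features with which \citet{Lv} tested linear networks.

\begin{thm}\label{lower}
\begin{enumerate}[(a)]
\item For every $G\ge0$, every $\Omega$ and every $K$, there are features of norm $B$ such that
$$\Rad(\cF_K)\ge \frac{MB}{\sqrt2\,m}\|G^K\one\|_\Omega .$$
\item For every symmetric $G\ge0$, every $m\le n$ and every $K$, there are features $X\ne0$ and $m$ distinct labeled nodes such that
$$\Rad(\cF_K)\ge\sqrt{\frac{m}{2n}}\cdot\frac Mm\,\lambda^{K-1}\|GX\|_F .$$
\item For every invertible $G$, every $\Omega$ and every vector $\zeta\ge0$, there are features for which $GX$ has row norms $\zeta$ and $\Rad(\cF_2)\ge M\Gamma(\zeta)/(4m)$.
\end{enumerate}
\end{thm}

Thus \eqref{nonneg} is optimal, up to a constant, on every graph and at every depth.

To pass to generalization, keep the graph and the features fixed. Draw $m$ independent copies $(i_j,y_j)$ of a pair $(i,y)$ in which $i$ is uniform on $[n]$. Let $\mathcal E(f)=\E\,\ell(y,f_i)$ and $\mathcal E_m(f)=m^{-1}\sum_j\ell(y_j,f_{i_j})$.

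\begin{thm}\label{gen}
Let $\ell$ take values in $[0,1]$ and be $L_\ell$-Lipschitz in its second argument. With probability at least $1-\delta$, every $f\in\cF_K$ satisfies
$$
\mathcal E(f)\le\mathcal E_m(f)+\frac{CL_\ell M}{\sqrt m}\cdot\frac{\|u_K\|}{\sqrt n}+\sqrt{\frac{\log(1/\delta)}{2m}} .
$$
The factor $\|u_K\|/\sqrt n$ may be replaced by $B\|G\|_\infty^K$ if $G=g(\bL)$, and by $B\lambda^K$ if $G$ is symmetric and nonnegative.
\end{thm}

\section{Proofs}

Both parts of Theorem \ref{deep} follow from one Gaussian estimate. Throughout, $\xi$ is a standard Gaussian vector.

\begin{prop}\label{core}
Let $Y\in\R^{n\times d}$ satisfy $\|Y\|_F\le1$, and let $G_1,\dots,G_{K-1}\in\R^{n\times n}$ have operator norm at most $1$. Assume one of the following:
\begin{enumerate}[(I)]
\item all $G_k$ equal the same symmetric matrix $G$;
\item $\|(G_k)_+y\|^2+2\|(G_k)_-y\|^2\le\|y\|^2$ for all $k$ and all $y\ge0$.
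\end{enumerate}
Consider all networks $H_1=(YW_1)_+$, $H_{k+1}=(G_kH_kW_{k+1})_+$, where $\|W_k\|_F\le1$ and $W_K$ has one column. Then $\E\sup|\ip{\xi}{H_K}|\le C$.
\end{prop}

We assign to every neuron $v$ of every network a threshold for $\ip\xi v$, in such a way that all thresholds in a layer hold together with constant probability. Section 4.1 shows that nonnegative weights, the filter and the ReLU propagate thresholds at no cost, while any other contribution costs a surcharge proportional to its norm. Section 4.2 cancels negative weights against positive ones, which makes the surcharge proportional to the norm lost in nearby layers. Section 4.3 shows that few layers can carry a large surcharge, uniformly over the class. Section 4.4 adds up the surcharges.

We use the following classical facts. For (F1)--(F4) see \citet{LT}.
\begin{enumerate}[(F1)]
\item \emph{Slepian's inequality.} If centered Gaussian vectors $U,V$ satisfy $\E U_i^2=\E V_i^2$ and $\E U_iU_j\le\E V_iV_j$, then $\P(U\le t)\le\P(V\le t)$ for every vector $t$.
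\item \emph{Sudakov--Fernique inequality.} If centered Gaussian processes satisfy $\E(V_i-V_j)^2\le\E(U_i-U_j)^2$, then $\E\sup V_i\le\E\sup U_i$.
\item \emph{Gaussian isoperimetry.} If $\P(\xi\in\mathcal A)\ge1/2$ and $\theta\ge0$, then $\P(\mathrm{dist}(\xi,\mathcal A)>\theta)\le\frac12e^{-\theta^2/2}$.
\item A Rademacher average is at most $\sqrt{\pi/2}$ times the corresponding Gaussian average. Applying $L$-Lipschitz maps to the coordinates multiplies $\E\sup_t\ip\epsilon t$ by at most $L$. If the maps vanish at $0$, it multiplies $\E\sup_t|\ip\epsilon t|$ by at most $2L$.
\item \emph{Little Grothendieck inequality}, in the semidefinite dual form of \citet{Nesterov}. For every positive semidefinite $Q$ there is a diagonal matrix $\Theta\succeq Q$ with $\tr\Theta\le\frac\pi2\max_{s\in\{\pm1\}^n}s^TQs$.
\item \emph{Khintchine's inequality} \citep{Szarek}. $\E|\ip\epsilon t|\ge\|t\|/\sqrt2$.
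\end{enumerate}

\subsection{Propagating thresholds}

Let $\xi_0$ be a standard Gaussian variable independent of $\xi$. For a family $\cC\subset\R^n\times[0,\infty)$ of vectors with thresholds, define
$$
p(\cC)=\inf_{\gamma:\cC\to[0,\infty)}\P\big(\ip\xi v+\xi_0\gamma(v,T)>T\ \text{ for some }(v,T)\in\cC\big).
$$
The event is a union of open sets, so it equals the union over a countable subfamily. Let $\cone\cC$ be the set of finite nonnegative combinations of pairs in $\cC$, and put
\begin{gather*}
-\cC=\{(-v,T):(v,T)\in\cC\},\qquad A_*\cC=\{((Av)_+,T):(v,T)\in\cC\},\\
\cC^{[\theta]}=\{(v,T'):(v,T)\in\cC,\ T'\ge T+\theta\|v\|\}.
\end{gather*}

\begin{lem}\label{rules}
\begin{enumerate}[(i)]
\item $p(-\cC)=p(\cone\cC)=p(\cC)$ and $p(\cC\cup\cC')\le p(\cC)+p(\cC')$.
\item If $\|A\|\le1$, then $p(A_*\cC)\le p(\cC)$.
\item If $p(\cC)\le1/4$, then $\P(\ip\xi v\le T\text{ for all }(v,T)\in\cC)\ge1/2$, and $p(\cC^{[\theta]})\le\frac12e^{-\theta^2/2}$ for all $\theta\ge0$.
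\end{enumerate}
\end{lem}

\begin{proof}
(i) The statements on negation and unions follow from the symmetry of $\xi$ and the union bound. For each pair in the cone, choose a representation and take the same combination of the values of $\gamma$. The inequalities for $\cC$ then imply those for the cone.

(ii) Fix $\gamma$ and let $S=(I-A^TA)^{1/2}$. For each pair in $A_*\cC$ choose a preimage $(v,T)$, with value $\gamma$, and assign to it
$$
\tilde\gamma=\big(\gamma^2+\|(Av)_-\|^2+\|Sv\|^2\big)^{1/2}.
$$
Then $\|(Av)_+\|^2+\tilde\gamma^2=\|v\|^2+\gamma^2$. For two such pairs,
\begin{align*}
\ip v{v'}+\gamma\gamma'&\le\ip{(Av)_+}{(Av')_+}+\ip{(Av)_-}{(Av')_-}+\ip{Sv}{Sv'}+\gamma\gamma'\\
&\le\ip{(Av)_+}{(Av')_+}+\tilde\gamma\tilde\gamma'.
\end{align*}
So the variances are unchanged and the covariances do not decrease. Apply (F1) to finite subfamilies and pass to the limit.

(iii) Let $\mathcal A$ be the set of $\xi$ that satisfy $\ip\xi v\le T$ on all of $\cC$. If $\xi\notin\mathcal A$ and $\xi_0\ge0$, the event defining $p(\cC)$ occurs for every $\gamma$. Hence $\P(\xi\notin\mathcal A)\le2p(\cC)\le1/2$. Every $\xi$ within distance $\theta$ of $\mathcal A$ satisfies $\ip\xi v\le T+\theta\|v\|$ on $\cC$. Now take $\gamma=0$ and use (F3).
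\end{proof}

\subsection{The surcharge at one layer}

\citet{GRS} observed that a deep Frobenius-bounded network with a large output has a layer of nearly rank one. We need a quantitative local form of this. The ReLU acts on rank-one matrices by
\begin{equation}\label{rankone}
(zb^T)_+=z_+b_+^T+z_-b_-^T .
\end{equation}
We also use the inequality
\begin{equation}\label{split}
\|W^Tx\|+\|W^Ty\|\le\|x+y\|\qquad\text{if }\|W\|_F\le1\text{ and }\ip xy\ge0 .
\end{equation}
For orthogonal $x,y$ it follows from Cauchy--Schwarz, since $\|W^T\hat x\|^2+\|W^T\hat y\|^2\le1$ for orthonormal $\hat x,\hat y$. In general, write $y=tx+y'$ with $t\ge0$ and $y'\perp x$, and apply the orthogonal case to $(1+t)x$ and $y'$.

Networks with $H_K=0$ can be ignored, so fix one with $H_K\ne0$. Put $r_k=\|H_k\|_F$. Then $1\ge r_1\ge\dots\ge r_K>0$, and the numbers $\delta_k=r_k^2-r_{k+1}^2$ have sum at most $1$.

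Since $H_k\ge0$, it has a unit top right singular vector $a_k\ge0$. Set
$$
h_k=H_ka_k\ge0,\qquad E_k=H_k-h_ka_k^T,\qquad\rho_k=\|E_k\|_F .
$$
Then $E_ka_k=0$ and $r_k^2=\|h_k\|^2+\rho_k^2$. Moreover $\rho_k$ is the Frobenius distance from $H_k$ to the matrices of rank at most one. For $k<K$ let
$$
\nu_k=\min_{s=\pm1}\|(sG_kH_k)_-\|_F,
$$
and let $s_k$ be a minimizing sign.

With $z=s_kG_kh_k$ and $b=s_kW_{k+1}^Ta_k$ we have $G_kH_kW_{k+1}=zb^T+G_kE_kW_{k+1}$. By \eqref{rankone},
\begin{equation}\label{decomp}
H_{k+1}=z_+b_+^T+z_-b_-^T+J_0,\qquad|J_0|\le|G_kE_kW_{k+1}|.
\end{equation}
Because $E_k=E_k(I-a_ka_k^T)$ and $z_-\le(s_kG_kH_k)_-a_k$,
\begin{equation}\label{errors}
\|J_0\|_F\le\rho_k\sqrt{1-\|b\|^2},\qquad\|z_-\|\le\nu_k .
\end{equation}

\begin{lem}\label{energy}
For $1\le k<K$,
$$
\rho_k\le\sqrt{\delta_k},\quad\ \nu_k\le2\sqrt{\delta_k},\quad\ \|h_k\|^2-\|G_kh_k\|^2\le\delta_k,\quad\ \rho_{k+1}\le\rho_k+\nu_k .
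$$
\end{lem}

\begin{proof}
The first inequality holds because $r_{k+1}\le\|H_k\|=\|h_k\|$. The last follows from \eqref{decomp} and \eqref{errors}. Let $z^*=\max\{\|z_+\|,\|z_-\|\}$. The same two displays give
$$
r_{k+1}\le z^*\|b\|+\rho_k\sqrt{1-\|b\|^2}\le\sqrt{(z^*)^2+\rho_k^2}.
$$
Hence $\|h_k\|^2-(z^*)^2\le\delta_k$. This proves the third inequality and shows that $\min\{\|z_+\|,\|z_-\|\}\le\sqrt{\delta_k}$. Since $s_kG_kH_k$ is within $\rho_k$ of $za_k^T$, we get $\nu_k\le\sqrt{\delta_k}+\rho_k\le2\sqrt{\delta_k}$.
\end{proof}

Step $k$ is the passage from $H_k$ to $H_{k+1}$. Call it \emph{interior} if $2\le k\le K-2$, and call an interior step \emph{steady} if $s_{k-1}=s_k$. For interior steps define
$$
\Delta_k=1-\frac{r_{k+2}}{r_{k-1}},\qquad
\alpha_k=\begin{cases}\rho_{k-1}+\nu_{k-1}+\nu_k&\text{if step $k$ is steady},\\ r_{k+1}&\text{otherwise.}\end{cases}
$$
Both $\delta_{k-1}$ and $\delta_k$ are at most $r_{k-1}^2\min\{1,2\Delta_k\}$. Lemma \ref{energy} therefore gives
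\begin{equation}\label{alpha}
\alpha_k\le5r_{k-1},\qquad\text{and}\qquad\alpha_k\le5r_{k-1}\sqrt{2\Delta_k}\ \text{ at steady steps.}
\end{equation}

\begin{lem}\label{surcharge}
Let step $k$ be steady. There is a vector $e\ge0$ with
$$\big\|\,|W_{k+2}|^Te\big\|\le C\alpha_k\Delta_k$$
such that, for each $t$, the $t$-th column $w$ of $s_kW_{k+1}$ satisfies one of the following:
\begin{enumerate}[(A)]
\item $\|H_k(cw_+-w_-)\|\le e_t$ for some $c\in[0,1]$;
\item $\|(s_kG_kH_kw)_+\|\le e_t$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $s=s_{k-1}=s_k$ and $\alpha=\alpha_k$. Let $\mu$ and $\omega$ be the vectors of column norms of $W_k$ and $W_{k+1}$, so that $\|\mu\|,\|\omega\|\le1$. Take $z,b,J_0$ from \eqref{decomp} at step $k-1$. Then $|b|\le\mu$ and
$$
H_k=z_+b_+^T+J,\qquad J=z_-b_-^T+J_0 .
$$
The $j$-th column of $J$ has norm at most $(\nu_{k-1}+\rho_{k-1})\mu_j$. Put $z'=sG_kz_+$ and $b'=sW_{k+1}^Tb_+$. From $sG_kH_k=z'b_+^T+sG_kJ$ we obtain
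\begin{equation}\label{zprime}
\|z'_-\|\,\|b_+\|\le\nu_k+\|J\|_F\le\alpha .
\end{equation}
Since $|b'|\le\|b_+\|\omega\le\omega$, the vector $e=2\alpha(\omega-b'_+)$ is nonnegative.

\emph{The two alternatives.} Note that $b'_t=\ip{b_+}w$. If $b'_t\le0$, then (B) holds, because \eqref{zprime} gives
$$
\|(sG_kH_kw)_+\|\le|b'_t|\,\|z'_-\|+\|Jw\|\le2\alpha\omega_t=e_t .
$$
If $b'_t>0$, take $c=\ip{b_+}{w_-}/\ip{b_+}{w_+}\in[0,1)$. Then $cw_+-w_-$ is orthogonal to $b_+$, and $(1-c)\ip{b_+}{w_+}=b'_t$. Hence
\begin{align*}
\|H_k(cw_+-w_-)\|=\|J(cw_+-w_-)\|&\le\alpha\big(\ip\mu{|w|}-(1-c)\ip\mu{w_+}\big)\\&\le\alpha(\omega_t-b'_t),
\end{align*}
and (A) holds.

\emph{The size of $e$.} Let $\chi=1-\|W_{k+2}^Tb'_+\|\in[0,1]$. Apply \eqref{split} to the matrix $|W_{k+2}|$ and the nonnegative vectors $b'_+$ and $\omega-b'_+$. This gives $\|\,|W_{k+2}|^Te\|\le2\alpha\chi$. It remains to prove $\chi\le C\Delta_k$.

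We have $1-\chi\le\|b'\|\le\|b_+\|\le\|b\|\le1$. By \eqref{errors}, $\|J_0\|_F\le\alpha\sqrt{2\chi}$. By \eqref{split},
$$
\|W_{k+1}^Tb_-\|\le\|b\|-\|b'\|\le\chi,\qquad
\|W_{k+2}^Tb'_-\|\le\|b'\|-(1-\chi)\le\|b_+\|\chi .
$$
Thus $G_kH_kW_{k+1}$ is within $\alpha\chi+\alpha\sqrt{2\chi}$ of $z'b'^T$ in Frobenius norm. Using \eqref{rankone}, \eqref{zprime} and $\|z'\|\le r_{k-1}$, we find
\begin{align*}
r_{k+2}\le\|H_{k+1}W_{k+2}\|_F&\le\|z'_+\|(1-\chi)+\|z'_-\|\,\|b_+\|\chi+\alpha\chi+\alpha\sqrt{2\chi}\\
&\le r_{k-1}(1-\chi)+4\alpha\sqrt\chi .
\end{align*}
Together with \eqref{alpha} this yields $\chi\le\Delta_k+20\sqrt{2\Delta_k\chi}\le401\Delta_k+\chi/2$. So $\chi\le802\Delta_k$.
\end{proof}

\subsection{Few layers are active}

For an interior step let $\bar\alpha_k\le5$ be the supremum of $\alpha_k$ over all networks. The next lemma is the only place where (I) or (II) is used.

\begin{lem}\label{few}
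Assume (I) or (II).
\begin{enumerate}[(i)]
\item An interior step that is not steady has $\Delta_k\ge1/C$.
\item For every $\varepsilon>0$, at most $C\varepsilon^{-8}$ interior steps have $\bar\alpha_k>\varepsilon$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof under (I)]
The point is that a symmetric filter which nearly preserves the norm for one step forces a nearly $2$-periodic orbit from then on. Fix a network and an index $j<K$. Put $s=s_j$, $\tau=\sqrt{\delta_j}\le r_j$ and $\beta_j=9\sqrt{r_j\tau}$. We claim that
\begin{equation}\label{settle}
\rho_l\le\beta_j\quad\text{and}\quad\|(sGH_l)_-\|_F\le\beta_j\qquad\text{for all }j\le l<K .
\end{equation}

Define $y_0=h_j$, $z_i=sGy_i$ and $y_{i+1}=(z_i)_+$. Since $0\preceq I-G^2\preceq I$, Lemma \ref{energy} gives
$$
\|y_0-G^2y_0\|^2\le\|y_0\|^2-\|Gy_0\|^2\le\tau^2 .
$$
Also $\|y_1-z_0\|\le\nu_j\le2\tau$ and $sGz_0=G^2y_0$. So $\|z_1-y_0\|\le3\tau$, and then $\|y_2-y_0\|\le3\tau$ because $y_0\ge0$. The map $y\mapsto(sGy)_+$ is $1$-Lipschitz and fixes $0$. Hence $\|y_{i+2}-y_i\|\le3\tau$ for all $i$, and
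$$
\|(z_i)_-\|^2\le\|y_i\|^2-\|y_{i+1}\|^2\le\|y_i\|^2-\|y_{i+2}\|^2\le6r_j\tau=:\kappa^2 .
$$

Next we compare the network with this orbit. As long as the weight matrices exist, set $b_0=sW_{j+1}^Ta_j$, $b_{i+1}=sW_{j+i+2}^T(b_i)_+$ and
$$
d_i=\|GH_{j+i}W_{j+i+1}-z_ib_i^T\|_F .
$$
Then $d_0\le\rho_j\le\tau$. By \eqref{rankone}, $H_{j+i+1}$ is within $d_i$ of $y_{i+1}(b_i)_+^T+(z_i)_-(b_i)_-^T$. By \eqref{split},
$$
d_{i+1}\le d_i+\kappa\|W_{j+i+2}^T(b_i)_-\|\le d_i+\kappa\big(\|b_i\|-\|b_{i+1}\|\big).
$$
This telescopes to $d_i\le\tau+\kappa$. So each $H_l$ with $l\ge j$ is within $\tau+2\kappa$ of a matrix $y_{l-j}a^T$ with $a\ge0$ and $\|a\|\le1$. Both quantities in \eqref{settle} are therefore at most $\tau+3\kappa\le\beta_j$, as claimed.

By \eqref{settle}, $\nu_l\le\beta_j$ for $l\ge j$. If $s_l\ne s$, the definition of $s_l$ gives $\|(sGH_l)_+\|_F\le\|(sGH_l)_-\|_F$, so $r_{l+1}\le\sqrt2\beta_j$. At an interior step $k>j$ that is not steady, this applies to $l=k-1$ or to $l=k$. Consequently
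$$
\alpha_k\le3\beta_j\qquad\text{for every interior step }k>j .
$$
For (i), take $j=k-1$. Then $(1-\Delta_k)r_{k-1}\le r_{k+1}=\alpha_k\le27r_{k-1}(2\Delta_k)^{1/4}$, which bounds $\Delta_k$ from below. For (ii), choose $j<k$ with $\delta_j\le1/(k-1)$. This gives $\bar\alpha_k\le27(k-1)^{-1/4}$, which suffices since $\bar\alpha_k\le5$.
\end{proof}

\begin{proof}[Proof under (II)]
Let $\bar v_1$ be the vector of row norms of $Y$. With squares and roots taken entrywise, define
$$
\bar v_{k+1}=\sqrt{((G_k)_+\bar v_k)^2+((G_k)_-\bar v_k)^2},\qquad\bar\nu_k=\|(G_k)_-\bar v_k\| .
$$
These do not depend on the network. By (II), $\|\bar v_{k+1}\|^2+\bar\nu_k^2\le\|\bar v_k\|^2$, so $\sum_k\bar\nu_k^2\le1$.

The matrix $G_kH_k$ is the difference of the nonnegative matrices $(G_k)_+H_k$ and $(G_k)_-H_k$. Since $\|x-y\|^2\le\|x\|^2+\|y\|^2$ for $x,y\ge0$, induction shows that the row norms of $H_k$ are bounded by $\bar v_k$. Using also $(G_kH_k)_-\le(G_k)_-H_k$ and (II), we get
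$$
\nu_k\le\|(G_kH_k)_-\|_F\le\bar\nu_k,\qquad\|G_kH_k\|_F^2+\|(G_kH_k)_-\|_F^2\le r_k^2 .
$$
If $s_k=-1$, then $\|G_kH_k\|_F^2\le2\|(G_kH_k)_-\|_F^2$, and so
\begin{equation}\label{minus}
r_{k+1}\le\min\{\sqrt2\,\bar\nu_k,\ \sqrt{2/3}\;r_k\}.
\end{equation}
At an interior step that is not steady, one of $s_{k-1},s_k$ equals $-1$. This proves (i).

For (ii), fix an integer $N\ge1$. All but at most $N+(N+1)N^3\le3N^4$ steps $k$ satisfy both $k>N$ and $\bar\nu_j\le N^{-3/2}$ for $k-N\le j\le k$. Consider such an interior step and any network. Since $\sum_j\rho_j^2\le1$, some $j\in[k-N,k-1]$ has $\rho_j\le N^{-1/2}$. The last inequality of Lemma \ref{energy} then gives $\rho_{k-1}\le2N^{-1/2}$. So $\alpha_k\le4N^{-1/2}$ if the step is steady, and the same bound follows from \eqref{minus} if it is not. For $\varepsilon\le5$ take $N=\lceil16/\varepsilon^2\rceil$. For larger $\varepsilon$ there is nothing to prove.
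\end{proof}

\subsection{Proofs of the upper bounds}

\begin{proof}[Proof of Proposition \ref{core}]
List the steps $1,\dots,K-1$ as follows: first the at most two that are not interior, then the interior ones in decreasing order of $\bar\alpha_k$. Let $j(k)$ be the position of step $k$, and set $\theta_k=\sqrt{2\log(64j(k)^2)}$. Then $\sum_ke^{-\theta_k^2/2}\le1/32$, and $\theta_k\le C$ at the steps that are not interior. At an interior step with $\bar\alpha_k>0$, Lemma \ref{few}(ii) gives $j(k)\le2+C\bar\alpha_k^{-8}$. Hence at all interior steps
\begin{equation}\label{theta}
\theta_k\sqrt{\bar\alpha_k}\le C .
\end{equation}

\emph{Families of thresholds.} Let $\cC_1^+=\cC_1^-=I_*\{(Yw,6\|w\|):w\in\R^d\}$. For $s=\pm$ define recursively
\begin{align*}
\cD_k&=\cone\big(\cC_k^+\cup\cC_k^-\cup(-\cC_k^+)\cup(-\cC_k^-)\big),\\
\cC_{k+1}^s&=(sG_k)_*\cone\big(\cC_k^s\cup\cD_k^{[\theta_k]}\big)\ \cup\ \big((G_k)_*\cD_k\big)^{[\theta_k]} .
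\end{align*}
By Lemma \ref{rules}(ii) and Markov's inequality, $p(\cC_1^s)\le\P(\|Y^T\xi\|>6)\le1/36$. If $p(\cC_k^\pm)\le1/16$, then Lemma \ref{rules} gives $p((G_k)_*\cD_k)\le p(\cD_k)\le1/4$ and
$$
p(\cC_{k+1}^s)\le p(\cC_k^s)+e^{-\theta_k^2/2}.
$$
By induction, $p(\cC_k^s)\le1/36+1/32<1/16$ and $p(\cD_k)\le1/4$ for all $k$.

\emph{Thresholds of one network.} Fix a network. At a steady step let $e^{(k)}$ be the vector of Lemma \ref{surcharge}. At any other step let $e^{(k)}$ be the vector of column norms of $H_{k+1}$, so that every column satisfies (B). Let $T_1$ be $6$ times the vector of column norms of $W_1$, and put
$$
T_{k+1}=|W_{k+1}|^TT_k+\theta_ke^{(k)} .
$$
Pair each column of $H_k$ with the corresponding entry of $T_k$. The pairs of layer $1$ lie in $\cC_1^\pm$. We claim that the pairs of layer $k+1$ lie in $\cC_{k+1}^{s_k}$.

By the induction hypothesis, $(H_kx,\ip{T_k}{|x|})\in\cD_k$ for every vector $x$. Let $w$ be the $t$-th column of $s_kW_{k+1}$, so that the $t$-th column of $H_{k+1}$ is $(s_kG_kH_kw)_+$. In case (B), the choice $x=s_kw$ shows that its pair lies in $((G_k)_*\cD_k)^{[\theta_k]}$. In case (A) the step is steady, so the pairs of layer $k$ lie in $\cC_k^{s_k}$. Write
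\begin{align*}
\big(H_kw,(T_{k+1})_t\big)={}&(1-c)\big(H_kw_+,\ip{T_k}{w_+}\big)\\
&+\big(H_k(cw_+-w_-),\ \ip{T_k}{cw_++w_-}+\theta_ke^{(k)}_t\big).
\end{align*}
The first term lies in $\cone\cC_k^{s_k}$ and the second in $\cD_k^{[\theta_k]}$. Applying $(s_kG_k)_*$ proves the claim.

\emph{The final threshold.} Each matrix $|W_k|$ has operator norm at most $1$. In the unrolled recursion for the scalar $T_K$, the vector $T_1$ and the steps that are not interior therefore contribute at most $C$. Every interior step satisfies $\|\,|W_{k+2}|^Te^{(k)}\|\le C\alpha_k\Delta_k$, by Lemma \ref{surcharge} if it is steady and by Lemma \ref{few}(i) if it is not. By \eqref{alpha}, $\alpha_k\le\sqrt{5\bar\alpha_kr_{k-1}}$. With \eqref{theta} we conclude that
\begin{align*}
T_K&\le C+C\sum_{k=2}^{K-2}\theta_k\alpha_k\Delta_k\le C+C\sum_{k=2}^{K-2}\sqrt{r_{k-1}}\,\Delta_k\\
&\le C+C\sum_{k=2}^{K-2}\big(\sqrt{r_{k-1}}-\sqrt{r_{k+2}}\big)\le C .
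\end{align*}

For every network, $(\pm H_K,T_K)\in\cD_K$. Lemma \ref{rules}(iii) shows that $\sup|\ip\xi{H_K}|\le C$ with probability at least $1/2$. This supremum is a $1$-Lipschitz function of $\xi$, so by (F3) its expectation is at most $C+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{deep}]
By homogeneity we may take all $R_k=1$. By (F4) it suffices to bound the Gaussian average.

(b) We may assume $GX\ne0$. Apply Proposition \ref{core}(I) with $G_k=G/\lambda$ and $Y=GX/\|GX\|_F$. This gives $\E\sup_f|\ip\xi f|\le C\lambda^{K-1}\|GX\|_F$. By Jensen's inequality, restricting the sum to the labeled nodes does not increase the expectation. Finally $\|GX\|_F\le\lambda B\sqrt n$.

(a) We may assume that all $u_k$ are strictly positive: add $\varepsilon\one$ at each stage of their definition, and let $\varepsilon\to0$ at the end. Put
$$P_k=\diag(u_{k+1})^{-1}G\diag(u_k).$$
Then $|P_k|\one\le\one$ and $(P_k)_-\one\le\frac12\one$. Let $m_i$ be the multiplicity of $i$ in $\Omega$, and define weights backwards by
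$$
\pi_K(i)=m_i\,u_K(i)^2,\qquad\pi_k=|P_k|^T\pi_{k+1}.
$$
Each $\pi_k$ has total mass at most $\|u_K\|_\Omega^2$.

Let $S_k=\diag(\pi_k)^{1/2}$, with pseudoinverse $S_k^\dagger$, and let $G_k=S_{k+1}P_kS_k^\dagger$. If $\pi_k(j)=0$, the $j$-th column of $S_{k+1}P_k$ vanishes. Hence $G_kS_k=S_{k+1}P_k$. Nonnegative diagonal matrices commute with the ReLU. So the matrices $\tilde H_k=S_k\diag(u_k)^{-1}H_k$ obey the recursion of Proposition \ref{core} with
$$
Y=S_1\diag(u_1)^{-1}GX,\qquad\|Y\|_F\le\|u_K\|_\Omega .
$$

Given $y$, put $x=S_k^\dagger y$. By Cauchy--Schwarz, both $(P_kx)_i^2$ and $((P_k)_+x)_i^2+2((P_k)_-x)_i^2$ are at most $\sum_j|P_k|_{ij}x_j^2$. Moreover
$$
\sum_i\pi_{k+1}(i)\sum_j|P_k|_{ij}x_j^2=\sum_j\pi_k(j)x_j^2\le\|y\|^2 .
$$
Thus $\|G_k\|\le1$ and (II) holds. After rescaling $Y$, Proposition \ref{core} gives
$$
\E\sup_f\Big|\sum_i\xi_i\sqrt{m_i}\,f_i\Big|\le C\|u_K\|_\Omega .
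$$
The left side is the Gaussian average over the list $\Omega$.

If $G\ge0$, then $u_K=G^{K-1}\zeta\le BG^K\one$, which gives \eqref{nonneg}. If $G\one\ge0$, then $2G_-\one\le|G|\one$, and induction gives $u_k\le B\|G\|_\infty^k\one$. Replacing $G$ by $-G$ does not change $\cF_K$, so \eqref{rowsum} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{shallow}]
Write $GX=\diag(\zeta)U$, where the rows of $U$ have norm at most $1$. Let $A\in\R^{m\times n}$ consist of the rows of $G\diag(\zeta)$ listed in $\Omega$. Before the last activation, the output on $\Omega$ is $A\sigma(UW_1)W_2$. By homogeneity and Cauchy--Schwarz, as in \citet{NTS}, this is a linear combination of vectors $A\sigma(Uw)$ with $\|w\|\le1$ whose coefficients have absolute sum at most $M$.

Removing the last activation costs a factor $2L$ by (F4). Removing the absolute value costs a factor $2$, since $w=0$ is allowed. Therefore
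$$
m\Rad(\cF_2)\le4LM\sqrt{\pi/2}\;\E\sup_{\|w\|\le1}\ip\xi{A\sigma(Uw)} .
$$
By (F5) there is a diagonal $\Theta\succeq A^TA$ with $\tr\Theta\le\frac\pi2\Gamma(\zeta)^2$. Since $\Theta$ is diagonal,
$$
\|A\sigma(Uw)-A\sigma(Uw')\|\le L\|\Theta^{1/2}U(w-w')\| .
$$
By (F2), the last expectation is at most $L\|\Theta^{1/2}U\|_F\le L\sqrt{\pi/2}\,\Gamma(\zeta)$.
\end{proof}

\subsection{Proofs of the lower bounds and the generalization bound}

\begin{proof}[Proof of Theorem \ref{lower}]
By (F6), $m\Rad(\cF_K)\ge\|f\|_\Omega/\sqrt2$ for each $f\in\cF_K$. We use scalar features and networks of width one.

(a) For $X=B\one$ and $W_k=R_k$, the output is $MBG^K\one$.

(b) Let $X\ge0$ be a Perron eigenvector of $G$. The same weights give the output $M\lambda^{K-1}GX$. Label the nodes that carry its $m$ largest entries.

(c) Let $s$ attain the maximum defining $\Gamma(\zeta)$, and take $X=G^{-1}\diag(\zeta)s$. Since $G\diag(\zeta)s=G(GX)_+-G(GX)_-$, one of the two vectors $v=G(GX)_\pm$ has $\|v\|_\Omega\ge\Gamma(\zeta)/2$. The weights $W_1=\pm R_1$ and $W_2=\pm R_2$ produce both $Mv_+$ and $Mv_-$. One of these has $\|\cdot\|_\Omega$-norm at least $M\Gamma(\zeta)/(2\sqrt2)$.
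\end{proof}

\begin{proof}[Proof of Theorem \ref{gen}]
We use bounded differences and symmetrization \citep{BM}, followed by the contraction in (F4). With probability at least $1-\delta$, they give
$$
\sup_{f\in\cF_K}\big(\mathcal E(f)-\mathcal E_m(f)\big)\le2L_\ell\,\E\Rad(\cF_K)+\sqrt{\frac{\log(1/\delta)}{2m}} .
$$
Apply Theorem \ref{deep}(a) and $\E\|u_K\|_\Omega^2=m\|u_K\|^2/n$. For $G=g(\bL)$ apply \eqref{rowsum} instead. For symmetric $G\ge0$ we have $\|u_K\|\le B\|G^K\one\|\le B\lambda^K\sqrt n$.
\end{proof}

\section{Specific Examples}

In this section the activation is the ReLU, and ``complexity'' means the supremum of $\Rad(\cF_K)$ over features of norm at most $B$. The implied constants are universal.

{\bf Unnormalized Graph Filters:} For $G=\bA+I$, the entry $(G^K\one)_i$ counts the walks of length $K$ from node $i$ in the graph with self-loops. The complexity is of order $MB/\sqrt m$ times the root mean square of these counts over the labeled nodes. If every closed neighborhood has $q$ nodes, it is of order $MBq^K/\sqrt m$. At $K=2$ the bound \eqref{lv} is of order $MBq^{5/2}/\sqrt m$, which exceeds the truth by a factor $\sqrt q$.

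{\bf Normalized Graph Filters:} The random-walk filter $G=\bD^{-1}\bA+I$ satisfies $G\one=2\cdot\one$. Its complexity is of order $2^KMB/\sqrt m$ on every graph without isolated nodes. The factor $\log^{3/2}n$ reported by \citet{Lv} for Erd\H{o}s--R\'enyi graphs is therefore unnecessary.

The filter $(\bD+I)^{-1/2}(\bA+I)(\bD+I)^{-1/2}$ of \citet{Kipf} is symmetric and nonnegative with $\lambda=1$. The complexity term in Theorem \ref{gen} is then $O(L_\ell MB/\sqrt m)$ on every graph and at every depth. Bounds through $\|G\|_\infty^K$ cannot give this, since $\|G\|_\infty$ is of order $\sqrt n$ on a star.

{\bf Signed Graph Filters:} High-pass, band-pass and Chebyshev filters generally have entries of both signs. Suppose the frequency response is bounded by $1$ in absolute value, so that $\lambda\le1$. Then Theorem \ref{deep}(b) gives $O(MB\sqrt n/m)$ at every depth, however large the absolute row sums are. If a fixed fraction of the nodes is labeled, this is the rate of a linear predictor of norm $M$.

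\section{Conclusions and Future Work}

For Frobenius-bounded ReLU GCNs with a spectral filter, depth costs nothing beyond the growth of the weights and of the filter. For nonnegative filters, the quantity $\|G^K\one\|_\Omega$ describes the influence of the graph up to a universal constant.

Three points remain open. Beyond one hidden layer, our proof covers only the ReLU and not the other positive-homogeneous activations. The spectral bound uses the same symmetric filter in every layer, and we do not know whether it holds for arbitrary nonsymmetric or layer-dependent filters. Finally, we have not optimized the constant in Theorem \ref{deep}, and the value given by the proof is large.

\end{document}
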